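\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\overline{\mathbb D}}
\newcommand{\rrr}{\mathsf r}
\newcommand{\sss}{\mathsf s}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\ol}{\overline}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lem}{\bf Lemma}
\newtheorem{asm}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\newtheorem{cor}{\bf Corollary}

\begin{document}

\title{Encrypted Linear Controller without Re-encryption:\\
A Doubly Logarithmic Period Suffices under Closed-Loop Stability}
\author{Claude}
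\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We implement any linear dynamic controller over homomorphically encrypted data, for unlimited time and without re-encryption, assuming that the closed-loop signals are bounded and that the loop tolerates controller perturbations of size $\eta$. The state equation is time-invariant. Only the output matrix changes, with period $O(\log\log(1/\eta))$ as $\eta\to0$. In comparison, rounding a power of an unstable pole needs a period of order $\log(1/\eta)$ for almost every real pole. Our modulus-to-error ratio is polynomial in $1/\eta$. The order is polylogarithmic in $1/\eta$ if all controller poles on the unit circle are roots of unity, and is at most polynomial in general. The period is optimal up to an absolute constant factor among periodic linear integer controllers whose output does not overflow. This lower bound holds for linear plants with bounded disturbances, when the given controller is unstable and its pole moduli avoid $1$ and a fixed set of measure zero.
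\end{abstract}

\section{Introduction}\label{sec:intro}

Homomorphic encryption lets a networked controller compute the control input without seeing any signal or holding the secret key \cite{Kogiso15,Kim16,Farokhi17}. Dynamic controllers are hard to treat in this way, because the inexpensive homomorphic operations cannot discard the digits created by repeated multiplication with a non-integer state matrix. Early remedies were bootstrapping \cite{Kim16} and resetting the state \cite{Murguia20}. Neither is needed when the state matrix has integer entries \cite{Cheon18}.

The main theorem of Kim, Shim, and Han \cite[Theorem~2]{KSH} covers all linear controllers. Under closed-loop stability, it gives an encrypted controller that runs forever with arbitrarily small error. It requires, however, that the actuator re-encrypt the control input and return it to the controller at every step.

Several later works relax this requirement; see \cite{Schlor25} for a comparison. Re-encryption can be made intermittent \cite{Kim23}. A stable controller can be replaced by a finite impulse response (FIR) filter \cite{FIR}. Non-minimal integer realizations and their relation to Pisot numbers are studied in \cite{Tavazoei23}. For a known single-input single-output linear plant, a time-invariant integer controller can reproduce the transfer function from the reference to the plant output \cite{Lee23,Lee25}, but it need not reproduce the response to disturbances.

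The work closest to ours is that of Kim, Shim, Sandberg, and Johansson \cite{KSSJ}, who remove re-encryption for general linear controllers. They replace the stable part by an FIR filter and the other poles by algebraic integers, and obtain a periodically time-varying controller. The underlying idea is that the $k$-th power of an unstable pole can be rounded with a small relative error. For almost every real pole, such rounding needs a period $k$ of order $\log(1/\eta)$ to reach accuracy $\eta$ (Section~\ref{subsec:round}).

In this paper, we ask how much time variation is really needed to do without re-encryption. Let $h$ be the sum of $\log|\lambda|$ over the controller poles with $|\lambda|>1$, and let $\eta$ be the size of perturbation that the loop tolerates. For all sufficiently small $\eta$, we prove the following.
\begin{itemize}
\item Under the boundedness and stability assumptions of \cite{KSH}, re-encryption can be removed while the state equation stays time-invariant (Theorem~\ref{thm:main}). The output matrix cycles through
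$k\le (28/h)\log\log(1/\eta)$
values, and $k$ is bounded if $h=0$. The plant may be nonlinear and multivariable, and its model is not used.
\item Consider a linear plant with bounded disturbances, stabilized by a controller with $h>0$ whose pole moduli avoid $1$ and a fixed null set. Every periodic linear integer controller, of any order, that has error at most $\epsilon$ without output overflow needs
$k\ge \log\log(1/\epsilon)/(7h)$ (Theorem~\ref{thm:lower}).
Here $\eta$ is proportional to $\epsilon$, so the two bounds differ by an absolute factor.
\end{itemize}

The price is a larger order. It is polylogarithmic in $1/\eta$ if all poles on the unit circle are roots of unity, and at most polynomial in general, whereas the order does not grow in \cite{KSH}. The results are asymptotic, and the constants are large.

The construction rests on a theorem about integer polynomials with approximately prescribed unstable roots (Theorem~\ref{thm:poly}). One consequence, which is new to our knowledge, is that every large real $X$ lies within $\exp(-X^{1/28})$ of a Pisot number. The proof uses several known ideas. Fixing the first coefficients and then rounding the rest goes back to Fekete and Szeg\H{o} \cite{FS}. Rounding in a weighted norm by the geometry of numbers, with resultants as the obstruction, appears in the work of Smith \cite{Smith} on real sets of capacity greater than one; the unit disc has capacity exactly one. We also use Pisot's Hankel determinant argument (see \cite{Salem}) and Dobrowolski's trace argument \cite{Dobrowolski}. The lower bound combines Salem's quotient of a polynomial by its reciprocal \cite{Salem} with counting in the manner of Erd\H{o}s and Kahane \cite{Erdos,Kahane}.

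Section~\ref{sec:pre} states the problem. Section~\ref{sec:main} contains the construction and the lower bound. Section~\ref{sec:example} works out a small example, and Section~\ref{sec:conclusion} lists what remains open.

{\it Notation:}
Rounding to a nearest integer is written $\lceil\cdot\rfloor$, and $[a]_q$ is the representative of $a$ modulo $q$ in $[-q/2,q/2)$; both act entrywise. The (induced) infinity norm is $\|\cdot\|$ and the Euclidean norm is $\|\cdot\|_2$. The unit circle is $\TT$ and the closed unit disc is $\DD$. For a polynomial or power series $f=\sum_jf_jw^j$, we put $\|f\|_1=\sum_j|f_j|$. Polynomials of degree less than $N$ are identified with vectors in $\R^N$, with inner product $\langle\cdot,\cdot\rangle$. The delay by one sample is $\sigma$, and Euler's function is $\varphi$. Logarithms are natural. Zeros and eigenvalues are counted with multiplicity.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

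\subsection{Homomorphic Encryption}

We use the model of \cite{KSH}. Plaintexts are integers modulo $q$, and the following hold modulo $q$ for some integer $\Delta\ge1$.
\begin{enumerate}
\item[H1:] $\Dec(\Enc(a))\equiv a+e$ for an integer $e$ with $|e|\le\Delta$.
\item[H2:] Ciphertexts can be added, and $\Dec(\mathbf c+\mathbf c')\equiv\Dec(\mathbf c)+\Dec(\mathbf c')$.
\item[H3:] A ciphertext can be multiplied by an integer $a$, and $\Dec(a\cdot\mathbf c)\equiv a\,\Dec(\mathbf c)$.
\item[H4:] The multiplier can be encrypted by an algorithm $\Enc'$, and $\Dec(\Enc'(a)\cdot\mathbf c)\equiv a\,\Dec(\mathbf c)+e$ for an integer $e$ with $|e|\le\Delta$.
\end{enumerate}
Hence an integer matrix $A$ with $l$ columns satisfies
\begin{equation}\label{eq:mat}
\Dec(\Enc'(A)\cdot\mathbf c)\equiv A\,\Dec(\mathbf c)+e,\qquad \|e\|\le l\Delta .
\end{equation}
A scheme based on Learning With Errors (LWE) with bounded errors has these properties \cite[Proposition~1]{KSH}. If the matrices are left unencrypted, H2 and H3 give \eqref{eq:mat} with $e=0$. Our construction therefore applies to additively homomorphic schemes such as \cite{Paillier} as well.

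\subsection{Problem Formulation}

The plant is any system whose output $y(t)$ is determined by the past inputs $u(0),\dots,u(t-1)$, together with its initial state and disturbances. This includes the sampled nonlinear plants of \cite{KSH}. With a reference $r(t)$ and $v(t)=[y(t);r(t)]\in\R^{n_v}$, the given controller is
\begin{align}\label{eq:given}
\begin{split}
x(t+1)&=Fx(t)+Gv(t)+e_x(t),\qquad x(0)=x_0+e_0,\\
u(t)&=Hx(t)+Jv(t)+e_u(t),
\end{split}
\end{align}
where $x(t)\in\R^n$, $u(t)\in\R^{n_u}$, and the matrices are real. The terms $e_0$, $e_x$, and $e_u$ are perturbations. Primes mark the closed-loop signals when all perturbations vanish. We put
\[
h:=\sum_{\lambda}\log\max\{1,|\lambda|\},
\]
where $\lambda$ runs over the eigenvalues of $F$, which we call the poles. The assumptions of \cite{KSH} take the following form.

\begin{asm}\label{asm}
There is $M>0$ with $\|[v'(t);x'(t);u'(t)]\|\le M$ for all $t\ge0$. For each $\epsilon\in(0,1]$, there is $\eta(\epsilon)>0$ such that all perturbations bounded in norm by $\eta(\epsilon)$ give
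\[
\|[v(t);x(t);u(t)]-[v'(t);x'(t);u'(t)]\|\le\epsilon,\qquad t\ge0 .
\]
\end{asm}

We seek an encrypted controller of the form
\begin{subequations}\label{eq:enc}
\begin{align}
\mathbf z(t+1)&=\mathbf F\cdot\mathbf z(t)+\mathbf G\cdot\mathbf v(t),\\
\mathbf u(t)&=\mathbf H_{t\bmod k}\cdot\mathbf z(t)+\mathbf J\cdot\mathbf v(t),
\end{align}
where the bold matrices are integer matrices encrypted in advance with $\Enc'$. With fixed scale factors $\rrr,\sss>0$, the sensor and the actuator compute only
\begin{equation}
\mathbf v(t)=\Enc(\lceil v(t)/\rrr\rfloor),\qquad u(t)=\rrr\sss^2\,[\Dec(\mathbf u(t))]_q .
\end{equation}
\end{subequations}
The actuator returns nothing, and the state is never decrypted, reset, or bootstrapped. The problem is to achieve
\begin{equation}\label{eq:goal}
\|u(t)-u'(t)\|\le\epsilon,\qquad\|y(t)-y'(t)\|\le\epsilon,\qquad t\ge0,
\end{equation}
with the period $k$ as small as possible.

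\subsection{Rounding a Power of a Pole}\label{subsec:round}

Suppose that $n=1$ and $F=\lambda>1$. If $\lambda$ is replaced by $a^{1/k}$ with $a\in\N$, then the state sampled every $k$ steps obeys a recursion with the integer coefficient $a$. The resulting perturbation is $(a^{1/k}-\lambda)x(t)$. The next proposition shows the limit of this approach.

\begin{prop}
For almost every $\lambda>1$, any $a,k\in\N$ with $|\lambda-a^{1/k}|\le\eta$ satisfy $k\ge(1-o(1))\log(1/\eta)/\log\lambda$ as $\eta\to0$.
\end{prop}

{\it Proof:}
In a compact subinterval of $(1,\infty)$, the numbers $\lambda$ with $\dist(\lambda^k,\Z)<k^{-2}$ have measure $O(k^{-2})$. By the Borel--Cantelli lemma, almost every $\lambda$ has a constant $c>0$ such that $\dist(\lambda^k,\Z)\ge ck^{-2}$ for all $k$. The claim follows from $|\lambda^k-a|\le k(\lambda+\eta)^{k-1}\eta$.\done

Our approach is to round a multiple $(1-\lambda^kw)W(w)$ instead of the number $\lambda^k$. If $W$ has no zero in $\DD$, the additional modes are stable and can be cancelled by filtering the input. The accuracy then comes from the degree of $W$. The difficulty is to keep the zeros of $W$ outside $\DD$ when $\lambda^k$ is only a power of $\log(1/\eta)$.

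\section{Main Result}\label{sec:main}

We first convert a characteristic polynomial to an integer polynomial. We then convert and encrypt the controller, and finally bound the period from below.

\subsection{Conversion of Characteristic Polynomial}

Rounding each coefficient of a polynomial generally causes an error of at least constant size on $\TT$. We need an error that is small relative to a weight $|T|$, which may be exponentially small in places. The following lemma shows that this is possible if $|T|$ is not small on average at roots of unity. Given $L\in\N$, put
\[
\ell:=8L^4,\qquad N:=L^{17},\qquad\kappa:=10^{-3}.
\]

\begin{lem}\label{lem:round}
Let $L$ be sufficiently large. Let $T\in\R[w]$ satisfy $T(0)=1$, $\deg T\le\ell$, $|T|\ge e^{-L}/2$ on $\TT$, and
\begin{equation}\label{eq:cyc}
\prod_{\zeta}|T(\zeta)|\ge\kappa^{\varphi(m)}\qquad\text{whenever }\varphi(m)\le L^6,
\end{equation}
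where $\zeta$ runs over the primitive $m$-th roots of unity. Then, for each $Y\in\R[w]$ of degree less than $N$, there is $R\in\Z[w]$ of degree less than $N$ such that $|R-Y|\le L^{26}|T|$ on $\TT$.
\end{lem}

{\it Proof:}
The polynomial $T^\circ(w):=w^\ell T(1/w)$ is monic of degree $\ell$, and $|T^\circ|=|T|$ on $\TT$. Let $\Omega$ be the matrix with $N$ rows whose columns are
\[
w^jT,\quad w^jT^\circ\quad(0\le j<N-\ell),\qquad e^{-L}w^j\quad(0\le j<N).
\]
We claim that
\begin{equation}\label{eq:dual}
\|\Omega^\top a\|_2\ge\kappa\qquad\text{for all nonzero }a\in\Z^N .
\end{equation}

The claim implies the lemma. By the transference theorem \cite[Theorem~2.2]{Banaszczyk}, the covering radius of a lattice of rank $N$, multiplied by the length of a shortest nonzero vector of its dual, is at most $N/2$. Apply this to $(\Omega\Omega^\top)^{-1/2}\Z^N$, whose dual is $(\Omega\Omega^\top)^{1/2}\Z^N$. It gives $R\in\Z^N$ such that $\beta:=\Omega^\top(\Omega\Omega^\top)^{-1}(R-Y)$ has $\|\beta\|_2\le N/(2\kappa)$. Now $R-Y=\Omega\beta$, and each of the at most $3N$ columns of $\Omega$ is bounded by $2|T|$ on $\TT$. Thus $|R-Y|\le\sqrt3N^{3/2}|T|/\kappa\le L^{26}|T|$.

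To prove \eqref{eq:dual}, suppose that a nonzero $a=(a_0,\dots,a_{N-1})\in\Z^N$ violates it. Then $\|a\|_2<e^L$, and the two vectors $(\langle a,w^jT\rangle)_j$ and $(\langle a,w^jT^\circ\rangle)_j$ have Euclidean norm less than $\kappa$.

{\it Step 1: $a$ obeys a short recurrence.}
Put $s:=\ell(L+1)\le9L^5$, and consider the matrix $(a_{i+j})$ with $0\le i<s$ and $0\le j\le N-s$. For $i<s-\ell$, replace row $i$ by the combination of the original rows $i,\dots,i+\ell$ with coefficients $T_0,\dots,T_\ell$. This operation has determinant one. The new rows have entries $\langle a,w^{i+j}T\rangle$ and norm less than $\kappa$. The other $\ell$ rows have norm less than $e^L$. By Hadamard's inequality, each $s\times s$ minor has modulus at most $\kappa^{\ell L}e^{\ell L}<1$. These minors are integers, so they vanish, and the original rows are dependent over $\Q$.

Discard the zero coefficients at both ends of this dependence. It follows that $a$ agrees, on the indices in $[s,N-s]$, with a two-sided rational sequence $\hat a$ that obeys a linear recurrence of order less than $s$ with nonzero end coefficients.

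Suppose that $\hat a=0$. If $a_j\ne0$ for some $j<s$, the largest such $j$ gives $\langle a,w^jT\rangle=a_j$. If $a_j\neq0$ for some $j>N-s$, the smallest such $j$ gives $\langle a,w^{j-\ell}T^\circ\rangle=a_j$. Both are impossible because $\kappa<1$. Hence $\hat a\ne0$, and its monic minimal polynomial $\chi\in\Q[z]$ has degree $d$ with $1\le d<s$, and $\chi(0)\ne0$.

{\it Step 2: the roots of $\chi$ are roots of unity.}
Let $A_j:=(\hat a_{j+i+i'})_{0\le i,i'<d}$. Then $A_{j+1}=BA_j$, where $B$ is a companion matrix of $\chi$. Each $A_j$ is invertible. Indeed, a left null vector would give a combination of $d$ consecutive shifts of $\hat a$ that vanishes at $d$ consecutive indices, and hence everywhere, contrary to the minimality of $\chi$.

For $s\le j\le N-3s$, the matrix $A_j$ has integer rows of norm less than $e^L$. Put $b:=|\det A_s|\in[1,e^{dL}]$ and $t:=N-4s$, and note that $t\ge24s^3L$ for large $L$. By Cramer's rule, $bB^t=bA_{s+t}A_s^{-1}$ is an integer matrix with entries of modulus at most $e^{dL}$. For each root $\gamma$ of $\chi$, therefore, $b\gamma^t$ is an algebraic integer and
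\begin{equation}\label{eq:house}
|\gamma|\le(de^{dL})^{1/t}\le e^{2sL/t}\le e^{1/(12s^2)} .
\end{equation}
If $\gamma$ had negative valuation at a prime ideal of $\Q(\gamma)$, then $b$ would have valuation at least $t$ there. But the valuation of $b$ is at most $d\log_2b\le2s^2L<t$. So each $\gamma$ is an algebraic integer, and $\chi$ and $B$ are integral.

Choose a prime $p$ with $4d<p\le8d$. For $1\le i\le d$, the integers $\tr B^{ip}$ and $\tr B^i$ are congruent modulo $p$. By \eqref{eq:house}, both have modulus at most $de^{2/3}<2d$, so they are equal. By Newton's identities, $B^p$ and $B$ have the same eigenvalues. Thus $\gamma\mapsto\gamma^p$ permutes the roots of $\chi$. As these are nonzero, they are roots of unity.

{\it Step 3: contradiction.}
Now $\chi$ is a product of cyclotomic polynomials of degree at most $L^6$, so \eqref{eq:cyc} gives $|\det T(B)|\ge\kappa^d$. On the other hand, $T(B)A_s=\sum_lT_lA_{s+l}$ has entries $\langle a,w^{s+i+i'}T\rangle$, so its rows have norm less than $\kappa$. Hadamard's inequality gives $b|\det T(B)|<\kappa^d$, which contradicts $b\ge1$.\done

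We now build a weight that satisfies \eqref{eq:cyc} and also makes the first $L$ coefficients of a product integral.

\begin{thm}\label{thm:poly}
For each $\nu\in\N$, the following holds for all sufficiently large $L\in\N$. Let $D(w)=\prod_{i=1}^\nu(1-\theta_iw)$ be a real polynomial with
\begin{equation}\label{eq:hyp}
\min_i|\theta_i|\ge e^7,\qquad\prod_i|\theta_i|\ge L^{27}.
\end{equation}
Then there are $P\in\Z[w]$ and $W\in\R[w]$ of degree at most $2L^{17}$ such that $P(0)=W(0)=1$, $W$ has no zero in $\DD$, and
\begin{equation}\label{eq:PW}
\|W\|_1\le e^{2L},\qquad\|1/W\|_1\le e^{4L},\qquad\|P-DW\|_1\le e^{-5L}.
\end{equation}
\end{thm}

{\it Proof:}
{\it Step 1: the weight.}
Let $c(w)=\sum_{i=1}^{L-1}c_iw^i$. For $1\le i<L$, the coefficient of $w^i$ in $De^c$ is $c_i$ plus a function of $c_1,\dots,c_{i-1}$. We choose $|c_i|\le1/2$ successively so that all these coefficients are integers. Take $L$ distinct primes $p_1,\dots,p_L$ in $[L,L^2]$, and define
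\[
g(w):=c(w)-\frac1L\sum_{j=1}^Lc(w^{p_j}),\qquad T:=\sum_{j=0}^{8L-1}\frac{g^j}{j!}.
\]
Then $\|g\|_1\le L$ and $\deg g\le L^3$. Hence $T(0)=1$, $\deg T\le\ell$, $\|T\|_1\le e^L$, and $T\equiv e^c$ modulo $w^L$. On $\DD$ we have
\[
|T-e^g|\le\sum_{j\ge8L}\frac{L^j}{j!}\le e^{(e-8)L}\le e^{-5L},\qquad\text{so}\qquad |T|\ge\frac{|e^g|}2\ge\frac{e^{-L}}2 .
\]

To check \eqref{eq:cyc}, let $\varphi(m)\le L^6$, and take means over the primitive $m$-th roots of unity. If $p_j\nmid m$, the map $\zeta\mapsto\zeta^{p_j}$ permutes these roots, so $c(\zeta)-c(\zeta^{p_j})$ has mean zero. If $p_j\mid m$, its mean has modulus at most $L$. At most six of the $p_j$ divide $m$, since $(L-1)^7>L^6$. So the mean of $\operatorname{Re}g$ is at least $-6$, and the geometric mean of $|T|$ is at least $e^{-6}/2>\kappa$.

{\it Step 2: rounding.}
Write $DT=P_0+w^LY$, where $P_0\in\Z[w]$ has degree less than $L$ and $P_0(0)=1$. Take $R$ from Lemma~\ref{lem:round}, and put
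\[
P:=P_0+w^LR=DT+w^L(R-Y).
\]
Divide $f:=w^{L-1}(R-Y)$ by $D$, as $f=DQ+E$ with $\deg E<\nu$. Define $W:=T+wQ$. Then $P-DW=wE$, $P(0)=W(0)=1$, and both degrees are at most $2N$.

{\it Step 3: estimates.}
With $D_1(w):=\prod_i(w-1/\theta_i)$, Hermite's formula for the remainder reads
\[
E(w)=\frac1{2\pi\mathrm i}\oint_{|z|=2e^{-7}}\frac{f(z)}{D_1(z)}\,\frac{D_1(z)-D_1(w)}{z-w}\,dz .
\]
On the contour, $|D_1|\ge e^{-7\nu}$, and $|f|\le(2e^{-7})^{L-1}L^{26}e^L$ by the maximum principle. Also $\|D_1\|_1\le2^\nu$. Hence, with a constant $C_\nu$ depending only on $\nu$,
\[
\|E\|_1\le C_\nu L^{26}(2e^{-6})^L\le e^{-5L}.
\]

On $\TT$, we have $|D|\ge2^{-\nu}L^{27}$ and $|f-E|\le2L^{26}|T|$, so $|Q|\le|T|/2$. By Rouch\'e's theorem, $W$ has no zero in $\DD$. Moreover, $e^{-L}/4\le|W|\le2e^L$ on $\TT$. The Cauchy--Schwarz inequality, Parseval's identity, and Bernstein's inequality now give
\[
\|W\|_1\le2\sqrt{2N+1}\,e^L,\qquad
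\|1/W\|_1\le1+2\max_\TT\frac{|dW/dw|}{|W|^2}\le1+128Ne^{3L}.
\]
These imply \eqref{eq:PW} for large $L$.\done

A Pisot number is a real algebraic integer greater than one whose other conjugates have modulus less than one. Such numbers form a closed, nowhere dense set \cite{Salem}. The case $\nu=1$ bounds the gaps of this set.

\begin{cor}
Every sufficiently large real $X$ is within $\exp(-X^{1/28})$ of a Pisot number.
\end{cor}

{\it Proof:}
Take $D=1-Xw$ and $L=\lfloor X^{1/27}\rfloor$. Then $|P/W-D|\le e^{-L}$ on $\DD$. By Rouch\'e's theorem, $P$ has exactly one zero $w_0$ in $\DD$. It is real and satisfies $|1-Xw_0|\le e^{-L}$. Since $P(0)=1$, the number $1/w_0$ is a Pisot number, and it is within $2Xe^{-L}$ of $X$.\done

\subsection{Conversion to System with Integer State Matrix}\label{subsec:conv}

In this subsection and the next, constants depend only on the controller \eqref{eq:given} and on $M$, and $\eta$ is smaller than a suitable constant. A quantity is called {\it moderate} if its modulus is at most $\eta^{-c}$ for some constant $c$.

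It is convenient to treat $x_0$ as an input. Append to $v$ a component that equals $1$ at $t=-1$ and $0$ at all other times. Append the column $x_0$ to $G$ and a zero column to $J$. Let $x$ and the original components of $v$ vanish for $t<0$. Then the initial condition in \eqref{eq:given} is the state equation at $t=-1$, with $e_x(-1)=e_0$.

After a change of coordinates, which affects only the constants, let
\[
F=\diag(F_1,F_2),\qquad F_1=\diag(F_u,F_c),\qquad G=[G_1;G_2].
\]
Here the eigenvalues of $F_u$ lie outside $\DD$, those of $F_c$ are roots of unity, and $F_2$ carries all the others. Any block may be absent. Let $k_0\ge1$ be the least common order of the eigenvalues of $F_c$, and put
\[
\delta:=\eta^2,\qquad L:=\lceil(6n^2+1)\log(1/\delta)\rceil .
\]
If $h=0$, put $k:=k_0$. If $h>0$, let $k$ be the least multiple of $k_0$ with $e^{kh}\ge2L^{27}$, so that
\begin{equation}\label{eq:k}
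k\le\frac{28}{h}\log\log\frac1\eta .
\end{equation}
The next lemma reduces $\Phi:=F_1^k$ to scalar recursions with a controlled condition number.

\begin{lem}\label{lem:comp}
There are real matrices $\tilde\Phi$ and $S$, with $\|\tilde\Phi-\Phi\|\le n\delta$ and $\|S^{\pm1}\|\le\delta^{-3n^2}$, such that $S\tilde\Phi S^{-1}$ is block diagonal. Each block has a first row $(d_1,\dots,d_\nu)$, ones on the subdiagonal, and zeros elsewhere. Its polynomial $D(w)=1-\sum_id_iw^i$ either equals $(1-w)^\nu$ or satisfies \eqref{eq:hyp}.
\end{lem}

{\it Proof:}
Write $F_c^{k_0}=e^A$ with $A$ nilpotent. In a Jordan basis, $(k/k_0)A$ is similar to $A$ through a diagonal matrix with entries between $1$ and $k^n$. So $F_c^k$ is similar to the rational canonical form of $e^A$, through a matrix whose norm and inverse norm are $O(k^n)$. This gives the blocks with $D=(1-w)^\nu$.

Let $\nu$ be the size of $F_u$. Bring $F_u^k$ to upper Hessenberg form by an orthogonal similarity. Change each subdiagonal entry by at most $\delta$ so that its modulus is at least $\delta$, and call the result $U$. Let $\mathsf e=[0,\dots,0,1]$. The matrix with rows $\mathsf eU^{\nu-i}$, $i=1,\dots,\nu$, is upper triangular with diagonal entries of modulus at least $\delta^\nu$. By the Cayley--Hamilton theorem, it transforms $U$ into a single block of the stated form. Its entries are at most $\delta^{-\nu}$ in modulus, because \eqref{eq:k} makes $\|U\|$ polylogarithmic in $1/\delta$. Cramer's rule bounds its inverse by $O(\delta^{-2n^2})$.

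As $\eta\to0$, we have $k\to\infty$ and $\|F_u^{-k}\|\to0$. Hence $\|U^{-1}\|\to0$ and $|\det U|/e^{kh}\to1$, which gives \eqref{eq:hyp}.\done

Define the FIR signal
\[
V(t):=S\sum_{\tau=1}^kF_1^{\tau-1}G_1v(t-\tau).
\]
Consider one block of Lemma~\ref{lem:comp}, and let $V^1,\dots,V^\nu$ be the corresponding components of $V$. Given a scalar signal $\xi$ that vanishes for $t<0$, put
\begin{equation}\label{eq:X}
X^1:=\xi,\qquad X^i:=\sigma^kX^{i-1}+V^i\quad(2\le i\le\nu).
\end{equation}
Stack these signals over all blocks into a vector $X$. Within the block, the residual $X-S\tilde\Phi S^{-1}\sigma^kX-V$ is zero except for its first component, which equals
\begin{equation}\label{eq:res}
\rho:=D(\sigma^k)\xi-\psi,\qquad
\psi:=V^1+\sum_{i=2}^\nu\sum_{l=2}^id_i\,\sigma^{k(i-l+1)}V^l .
\end{equation}
If $D=(1-w)^\nu$, put $P=D$ and $W=1$. Otherwise take $P$ and $W$ from Theorem~\ref{thm:poly}. In both cases \eqref{eq:PW} holds. We generate $\xi$ by the recursion
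\begin{equation}\label{eq:xi}
P(\sigma^k)\xi=W(\sigma^k)\psi+e_\xi ,
\end{equation}
where the perturbation $e_\xi$ vanishes for $t<0$.

Next, put $\tilde F_2:=(1-\delta)F_2$, and let $K_2$ be the least positive integer with $\|\tilde F_2^{K_2}\|\le\delta$. Since $\|F_2^\tau\|=O(\tau^n)$, we have $K_2\le\delta^{-2}$. If $F_2$ has no eigenvalue on $\TT$, then $K_2=O(\log(1/\delta))$. With $i=t\bmod k$, define $x=[x_1;x_2]$ by
\begin{align}\label{eq:x}
\begin{split}
x_1(t)&:=F_1^iS^{-1}X(t-i)+\sum_{\tau=1}^iF_1^{\tau-1}G_1v(t-\tau),\\
x_2(t)&:=\sum_{\tau=1}^{K_2}\tilde F_2^{\tau-1}G_2v(t-\tau).
\end{split}
\end{align}

Index the blocks by $b$, and put $K:=\max\{K_2,\,k(2L^{17}+n+1)\}$. Written out, \eqref{eq:xi} and the output $u=Hx+Jv+e_u$ form the converted controller
\begin{subequations}\label{eq:conv}
\begin{align}
P_b(\sigma^k)\xi_b(t)&=\sum_{\tau=1}^K\Gamma_{b,\tau}v(t-\tau)+e_{\xi,b}(t),\label{eq:conv1}\\
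u(t)&=Jv(t)+\sum_{\tau=1}^K\Theta_{i,\tau}v(t-\tau)+\sum_b\sum_{l=0}^{n-1}\Xi_{i,b,l}\,\xi_b(t-i-lk)+e_u(t),\label{eq:conv2}
\end{align}
\end{subequations}
where $i=t\bmod k$. By \eqref{eq:PW} and Lemma~\ref{lem:comp}, $K$ and all coefficients in \eqref{eq:conv} are moderate. The recursion \eqref{eq:conv1} is time-invariant, and its feedback coefficients are integers. The output reads $\xi_b$ only at multiples of $k$, where
\begin{equation}\label{eq:xibound}
|\xi_b(jk)|\le\delta^{-3n^2}\|x(jk)\| .
\end{equation}
The following lemma identifies \eqref{eq:conv} with a slightly perturbed copy of \eqref{eq:given}.

\begin{lem}\label{lem:pert}
Let $t\ge0$. Suppose that $\|[x(\tau);v(\tau)]\|\le M+1$ for all $\tau<t$, and that $|e_{\xi,b}(\tau)|\le e^{-5L}$ for all $b$ and $\tau\le t$. Then
\[
e_x(t-1):=x(t)-Fx(t-1)-Gv(t-1)
\]
has norm $O(\eta^2)$, and in particular at most $\eta$.
\end{lem}

{\it Proof:}
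The second block of $e_x(t-1)$ is $-\delta F_2x_2(t-1)-\tilde F_2^{K_2}G_2v(t-1-K_2)=O(\delta)$. By \eqref{eq:x}, the first block vanishes unless $k\mid t$. In that case it equals
\[
(\tilde\Phi-\Phi)x_1(t-k)+S^{-1}\big(X(t)-S\tilde\Phi S^{-1}X(t-k)-V(t)\big).
\]
The first term is $O(\delta)$. For the second, \eqref{eq:res} and \eqref{eq:xi} give, in each block,
\[
W(\sigma^k)\rho=e_\xi-(P-DW)(\sigma^k)\,\xi .
\]
Since $P-DW$ has no constant term, $\rho(t)$ involves $\xi$ only at the times $t-k,t-2k,\dots$. By \eqref{eq:PW} and \eqref{eq:xibound},
\[
|\rho(t)|\le e^{4L}e^{-5L}\big(1+\delta^{-3n^2}(M+1)\big).
\]
The second term is therefore $O(\delta^{-6n^2}e^{-L})=O(\delta)$.\done

\subsection{Controller over Encrypted Data}

In \eqref{eq:conv}, drop the perturbations, keep each $P_b$, and replace
\[
v,\ \Gamma,\ \Xi,\ \Theta,\ J\qquad\text{by}\qquad
\ol v:=\lceil v/\rrr\rfloor,\ \lceil\Gamma/\sss\rfloor,\ \lceil\Xi/\sss\rfloor,\ \lceil\Theta/\sss^2\rfloor,\ \ol J:=\lceil J/\sss^2\rfloor .
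\]
This defines integer signals $\ol\xi_b$ and $\ol u$, of scales $1/(\rrr\sss)$ and $1/(\rrr\sss^2)$. Let the state $\ol z(t)$ consist of $\ol v(t-1),\dots,\ol v(t-K)$ and of $\ol\xi_b(t),\dots,\ol\xi_b(t-K)$ for all $b$. We obtain an integer system
\begin{equation}\label{eq:int}
\ol z(t+1)=\ol F\ol z(t)+\ol G\ol v(t),\qquad\ol u(t)=\ol H_{t\bmod k}\,\ol z(t)+\ol J\ol v(t)
\end{equation}
of order $n_z\le(K+1)(n+n_v+1)$, with $\ol z(0)=\ol G\ol v(-1)$. Encrypting its matrices with $\Enc'$ and its initial state with $\Enc$ gives a controller of the form \eqref{eq:enc}. The appended input is zero for $t\ge0$, so it is not transmitted. We can now state the main theorem.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm}, there are $c,\eta_0>0$, depending only on the controller \eqref{eq:given} and on $M$, with the following property. Let $\epsilon\in(0,1]$ and $0<\eta\le\min\{\eta(\epsilon),\eta_0\}$, and let the cryptosystem satisfy H1--H4 with $q\ge\Delta\eta^{-c}$. Then, for suitable $\rrr$ and $\sss$, the encrypted controller \eqref{eq:enc} constructed above guarantees \eqref{eq:goal}. Its period satisfies
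\[
k\le\frac{28}h\log\log\frac1\eta\quad\text{if }h>0,\qquad k\le c\quad\text{if }h=0 .
\]
Its order is at most $\eta^{-c}$. If every eigenvalue of $F$ on $\TT$ is a root of unity, its order is at most $(\log(1/\eta))^{18}$.
\end{thm}

{\it Proof:}
The bounds on the period and the order follow from the choices of $k$ and $K$. To prove \eqref{eq:goal}, we regard the encryption errors as perturbations, as in \cite{KSH}.

Fix a run of the encrypted loop. Drive \eqref{eq:int} over $\Z$ with the inputs of this run, and add the errors of H1 and \eqref{eq:mat} wherever they occur. Call the resulting state and output $\tilde z(t)$ and $\tilde u(t)$. Then $\Dec(\mathbf z(t))\equiv\tilde z(t)$ and $\Dec(\mathbf u(t))\equiv\tilde u(t)$ modulo $q$.

Define $\xi_b(t)$ as $\rrr\sss$ times the entry of $\tilde z(t)$ in the position of $\ol\xi_b(t)$. All other entries of the state are delayed copies. A copy passes through at most $K$ updates, and each update adds an error of at most $(n_z+n_v+1)\Delta$. So these entries differ from the corresponding values $v(t-\tau)/\rrr$ and $\xi_b(t-\tau)/(\rrr\sss)$ by a moderate multiple of $\Delta$, however large the values are.

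The polynomials $P_b$ were not rounded. Consequently, for $\rrr,\sss\le1$, the signals $\xi_b$ and $\rrr\sss^2\tilde u$ satisfy \eqref{eq:conv} with
\begin{align}
|e_{\xi,b}(t)|&\le\mu\Big(\rrr\Delta+\sss\max_{\tau<t}\|v(\tau)\|\Big),\label{eq:e1}\\
\|e_u(t)\|&\le\mu\Big(\rrr\Delta+\sss\max_{\tau\le t}\|v(\tau)\|+\sss\max_{b,\ jk\le t}|\xi_b(jk)|\Big),\label{eq:e2}
\end{align}
where $\mu$ is moderate and independent of $\rrr$, $\sss$, and $\Delta$. Define $x$ by \eqref{eq:X} and \eqref{eq:x}. Put $\sss:=\eta^{c_1}$ and $\rrr:=\sss/\Delta$. Since $e^{5L}$ is moderate, we can choose the constant $c_1$ so that
\[
\mu\sss\big(M+2+\delta^{-3n^2}(M+1)\big)\le\min\{\eta,e^{-5L}\}.
\]
We then choose $c$ so that $q\ge\Delta\eta^{-c}$ implies $q>2(M+1)/(\rrr\sss^2)$.

We prove the following by induction on $t\ge0$: all perturbations $e_x(\tau)$ and $e_u(\tau)$ with $\tau<t$ have norm at most $\eta$, and the actuator has applied $\rrr\sss^2\tilde u(\tau)$ for $0\le\tau<t$. For $t=0$, only $e_x(-1)$ is involved, and \eqref{eq:e1} and Lemma~\ref{lem:pert} bound it.

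Assume the statement for $t$. Apply Assumption~\ref{asm} with all later perturbations set to zero. By causality, $x(\tau)$ and $v(\tau)$ are within $\epsilon$ of their nominal values for $\tau\le t$, and so are bounded by $M+1$. Then \eqref{eq:xibound} and \eqref{eq:e2} give $\|e_u(t)\|\le\eta$. A second use of Assumption~\ref{asm} gives $\|\rrr\sss^2\tilde u(t)-u'(t)\|\le\epsilon$. Hence $\|\tilde u(t)\|<q/2$, and the actuator applies $\rrr\sss^2\tilde u(t)$. Finally, \eqref{eq:e1} gives $|e_{\xi,b}(\tau)|\le e^{-5L}$ for $\tau\le t+1$, and Lemma~\ref{lem:pert} gives $\|e_x(t)\|\le\eta$. This completes the induction and proves \eqref{eq:goal}.\done

\begin{rem}
At times that are not multiples of $k$, the signals $\xi_b$ may grow without bound and wrap around modulo $q$. This is harmless, because those values enter the output with coefficient exactly zero. We rely here on the observation of \cite{KSH} that the modulus need only cover the output.
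\end{rem}

\begin{rem}
The design uses the plant only through $M$ and $\eta(\epsilon)$. One encrypted controller therefore serves all plants, references, and disturbances that share these bounds. For the LWE-based scheme of \cite{KSH} with fixed base and error width, $\Delta$ is proportional to $\log q$ times the LWE dimension. If that dimension is polynomial in $\log q$, the condition $q\ge\Delta\eta^{-c}$ can be met with $\log q=O(\log(1/\eta))$.
\end{rem}

The remaining time variation can be exchanged for communication from the controller to the actuator.

\begin{cor}\label{cor:ti}
Under the hypotheses of Theorem~\ref{thm:main}, a time-invariant linear controller over encrypted data, with a memoryless actuator and no re-encryption, achieves \eqref{eq:goal}. It sends $kn_u+1$ ciphertexts per step, of which the actuator selects and decrypts $n_u+1$.
\end{cor}

{\it Proof:}
Send $\mathbf H_i\cdot\mathbf z(t)+\mathbf J\cdot\mathbf v(t)$ for all $0\le i<k$. Add to the state a cyclic shift register initialized with $\Enc((2\Delta+1)i)$, $0\le i<k$, and send its first entry too. Moving ciphertexts adds no error, and $q>(2\Delta+1)k$ for small $\eta$. The actuator reads $t\bmod k$ from this entry and decrypts the corresponding output.\done

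\subsection{Lower Bound on the Period}

We now show that the order of growth in \eqref{eq:k}, and its dependence on $h$, cannot be improved in general. Consider a linear plant
\begin{equation}\label{eq:plant}
x_p(t+1)=A_px_p(t)+B_pu(t)+d_1(t),\qquad y(t)=C_px_p(t)+d_2(t),\qquad x_p(0)=0,
\end{equation}
with $\|d_1(t)\|\le1$ and $\|d_2(t)\|\le1$. Let $v=y$ and $x_0=0$ in \eqref{eq:given}, and let the closed-loop state matrix be Schur stable. Then Assumption~\ref{asm} holds uniformly in the disturbances, with $\eta(\epsilon)$ proportional to $\epsilon$. The plant is also detectable, so we fix $\Lambda$ with $A_p-\Lambda C_p$ Schur stable and put $\rrr_0:=1/(2\max\{1,\|\Lambda\|\})$.

A {\it $k$-periodic integer controller} is a system
\begin{equation}\label{eq:class}
z(t+1)=F_tz(t)+G_t\lceil y(t)/\rrr\rfloor,\qquad u(t)=\mathsf g\big(H_tz(t)+J_t\lceil y(t)/\rrr\rfloor\big),
\end{equation}
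in which all four matrices are integral and $k$-periodic. The order, the initial state, and the scale factors $\mathsf g>0$ and $\rrr\in(0,\rrr_0]$ are arbitrary, and the design may use the plant model. Any periodic linear encrypted controller of this kind reduces to \eqref{eq:class} when the encryption errors vanish, provided that its modulus covers its output.

Let $k^*(\epsilon)$ be the least period of a controller \eqref{eq:class} that satisfies \eqref{eq:goal} for all the disturbances. The system \eqref{eq:int} is such a controller, by the proof of Theorem~\ref{thm:main} with zero errors.

We first show that the zeros in $\DD$ of the relevant integer polynomials cluster near few points. For $n\in\N$, $a>1$, and $Z\ge1$, let $\mathcal D(n,a,Z)$ be the set of real polynomials
\[
D(\omega)=\prod_{i=1}^\nu(1-\theta_i\omega),\qquad1\le\nu\le n,\quad|\theta_i|\ge a,\quad\|D\|_1\le Z,
\]
for which some $P\in\Z[\omega]$ with $P(0)=1$ has the same zeros in $\DD$ as $D$. The degree of $P$ is unrestricted.

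\begin{lem}\label{lem:count}
Fix $n$ and $a$. For every sufficiently large $j\in\N$, there is a set $\mathcal Z_j$ of at most $\exp(j^{0.95})$ complex numbers of modulus at least $a$, such that each $D\in\mathcal D(n,a,j^{0.15})$ has some $\theta_i$ within $e^{-j}$ of $\mathcal Z_j$.
\end{lem}

{\it Proof:}
Put $Z=j^{0.15}$. We write $C$ for constants depending only on $n$ and $a$, and $\|\cdot\|_\TT$ for the normalized $L^2$ norm on $\TT$.

{\it Step 1: an integer power series for each $D$.}
We construct a rational function $g$ with integer Taylor coefficients such that
\begin{equation}\label{eq:g}
g=g_-+g_+,\qquad g_-=R/D,\qquad 1\le\|g_-\|_\TT\le CZ,\qquad\|g_+\|_\TT\le C,
\end{equation}
where $R$ is a polynomial of degree less than $\nu$ and $g_+$ has no pole in $\DD$.

Start with $g=\omega^{\deg P}P(1/\omega)/P(\omega)$. It has modulus one on $\TT$, and $g(0)$ is a nonzero integer. If it has no pole in $\DD$, it is constant by the maximum principle. In that case $P=\prod_i(1-\theta_i\omega)(1-\omega/\theta_i)$, so $|P|\ge1/C$ on $\TT$, and we start with $g=1/P$ instead. In both cases, let $g_-=R/D\ne0$ be the sum of the principal parts of $g$ in $\DD$. On $\TT$, the function $g_-$ has only negative Fourier modes and $g_+=g-g_-$ has only nonnegative ones. So both have norm at most $C$.

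The shift $g\mapsto(g-g(0))/\omega$ preserves integrality and the form of both parts, and it does not increase $\|g_+\|_\TT$. We have
\[
|g_-(0)|=|R(0)|\le\|R\|_\TT\le Z\|g_-\|_\TT ,
\]
so one shift multiplies $\|g_-\|_\TT$ by at most $2Z$. Under repeated shifts, $g_-(0)$ runs through the Taylor coefficients of the initial $g_-$. These are unbounded, and hence so is $\|g_-\|_\TT$. Stopping as soon as $\|g_-\|_\TT\ge1$ gives \eqref{eq:g}.

{\it Step 2: few initial segments occur.}
The function $f:=Dg$ has no pole in $\DD$, and its Taylor coefficients satisfy $\sum_if_i^2\le CZ^4$. Call an index $t$ exceptional if $|f_i|\ge1/(2Z)$ for some $i\in[t-n,t]$. There are at most $CZ^6$ exceptional indices.

Let $\tilde D$ be another member of the set, with associated $\tilde g$, $\tilde R$, and $\tilde f$. Then
\begin{equation}\label{eq:diff}
D\tilde D(g-\tilde g)=\tilde Df-D\tilde f,\qquad\|\tilde Df-D\tilde f\|_\TT\le CZ^3 .
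\end{equation}
If the Taylor coefficients of $g$ and $\tilde g$ agree before index $t$, their difference at $t$ is the coefficient of $\omega^t$ in \eqref{eq:diff}. Its modulus is at most $CZ^3$. If $t$ is exceptional for neither function, its modulus is less than one, so it is zero.

Call the first $j^2$ Taylor coefficients of $g$ its segment. The exceptional indices below $j^2$ can be chosen in at most $(j^2+1)^{CZ^6}$ ways. Once they are fixed, the segment can branch only at those indices, each time in at most $CZ^3$ ways. So at most $\exp(Cj^{0.9}\log j)$ segments occur. Choose one representative $\tilde D=\prod_l(1-\tilde\theta_l\omega)$ for each segment, and let $\mathcal Z_j$ consist of all the numbers $\tilde\theta_l$.

{\it Step 3: a segment locates one $\theta_i$.}
Let $g$ and $\tilde g$ have the same segment. On the circle $|\omega|=a^{-1/2}$, we have $|D\tilde D|\ge1/C$, so \eqref{eq:diff} gives $|g-\tilde g|\le CZ^3a^{-j^2/2}$. This circle encloses all zeros of $D\tilde D$. By Cauchy's formula over it, the same bound holds for $|g_--\tilde g_-|$ on $\TT$. Therefore
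\[
\|R\tilde D-\tilde RD\|_\TT\le CZ^5a^{-j^2/2},\qquad\text{while}\qquad\|R\|_\TT\ge\min_\TT|D|\ge1/C .
\]
Consider the Sylvester map $(R,\tilde R)\mapsto R\tilde D-\tilde RD$. It acts in dimension at most $2n$, its norm is at most $2Z$, and its determinant is $\pm\prod_{i,l}(\theta_i-\tilde\theta_l)$. We have just bounded its least singular value. Hence, for large $j$,
\[
\prod_{i,l}|\theta_i-\tilde\theta_l|\le CZ^{2n+4}a^{-j^2/2}\le e^{-n^2j}.
\]
There are at most $n^2$ factors, so one of them is at most $e^{-j}$.\done

Let $\mathcal E_j(n,a)$ be the set of real numbers within $2e^{-j/(2n)}$ of $|\theta|^{1/k}$, for some $\theta\in\mathcal Z_j$ and some positive integer $k\le j$. Its measure is at most $4j\exp(j^{0.95}-j/(2n))$, which is summable in $j$. By the Borel--Cantelli lemma,
\[
\mathcal E:=\bigcup_{n\in\N}\ \bigcup_{a\in\Q,\ a>1}\ \limsup_{j\to\infty}\mathcal E_j(n,a)
\]
has measure zero. This set depends on neither the plant nor the controller.

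\begin{thm}\label{thm:lower}
Let the closed loop of \eqref{eq:plant} and \eqref{eq:given} be Schur stable. Suppose that $h>0$ and that no eigenvalue of $F$ has its modulus in $\mathcal E\cup\{1\}$. Then, for all sufficiently small $\epsilon$,
\[
\frac1{7h}\log\log\frac1\epsilon\ \le\ k^*(\epsilon)\ \le\ \frac{29}h\log\log\frac1\epsilon .
\]
\end{thm}

{\it Proof:}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, let $\epsilon$ be small, and let \eqref{eq:class} achieve \eqref{eq:goal} with $e^{kh}<(\log(1/\epsilon))^{1/7}$. Let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $F$ outside $\DD$. Here $C$ denotes constants that depend only on the nominal loop and $\Lambda$.

{\it Step 1: removing the quantizer.}
Use the disturbances $d_1=\Lambda d$ and $d_2=d$ with $\|d(t)\|\le2\rrr_0$. The plant can then be written as
\[
x_p(t+1)=(A_p-\Lambda C_p)x_p(t)+B_pu(t)+\Lambda y(t),\qquad d(t)=y(t)-C_px_p(t).
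\]
Thus $d=\mathcal Ay-\mathcal Bu$ with stable time-invariant operators $\mathcal A$ and $\mathcal B$. In the nominal loop, write $y'=\mathcal Yd$ and $u'=\mathcal Ud$. The inverse system of $\mathcal Y$ has a block triangular state matrix with diagonal blocks $A_p-\Lambda C_p$ and $F$. So, if $A_{\rm cl}$ is the closed-loop state matrix, the transfer function $Y(w)$ of $\mathcal Y$ in the delay variable $w$ satisfies
\begin{equation}\label{eq:detY}
\det Y(w)=\frac{\det(I-w(A_p-\Lambda C_p))\det(I-wF)}{\det(I-wA_{\rm cl})}.
\end{equation}

Let $\mathcal K$ be the linear map from $y$ to $u$ given by \eqref{eq:class} without rounding and with $z(0)=0$. Let $\tilde{\mathcal Y}$ and $\tilde{\mathcal U}$ be its closed-loop maps from $d$ to $y$ and to $u$. They satisfy
\begin{equation}\label{eq:bez}
\tilde{\mathcal U}=\mathcal K\tilde{\mathcal Y},\qquad(\mathcal A-\mathcal B\mathcal K)\tilde{\mathcal Y}=I .
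\end{equation}
Take any sequence $d^*$ bounded by $\rrr_0$. Choose $d(t)$ successively at random, so that $y(t)$ is an unbiased random rounding of $C_px_p(t)+d^*(t)$ to the grid of step $\rrr$. Then $\|d(t)\|\le2\rrr_0$, the mean of $d$ is $d^*$, and the quantizer in \eqref{eq:class} makes no error. Take expectations in \eqref{eq:goal}, and subtract the results for $d^*$ and $-d^*$ to cancel the response to $z(0)$. This gives, in the $\ell^\infty$-induced norm,
\begin{equation}\label{eq:close}
\|\tilde{\mathcal Y}-\mathcal Y\|\le\epsilon/\rrr_0,\qquad\|\tilde{\mathcal U}-\mathcal U\|\le\epsilon/\rrr_0 .
\end{equation}

{\it Step 2: lifting.}
Let $\mathcal T$ be a causal $k$-periodic operator, with kernel $\mathcal T(t,\tau)$ extended periodically to negative times. Define the block matrices
\[
\mathcal T^\sharp(\omega):=\Big(\sum_{l\ge0}\mathcal T(i,i'-lk)\,\omega^l\Big)_{0\le i,i'<k},\qquad
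\mathcal T^\flat(w):=\big(w^{i-i'}\mathcal T^\sharp(w^k)_{ii'}\big)_{0\le i,i'<k}.
\]
Both constructions preserve sums and products. For square $\mathcal T$, we have $\det\mathcal T^\flat(w)=\det\mathcal T^\sharp(w^k)$. Comparing row sums gives $\|\mathcal T^\flat(w)\|\le\|\mathcal T\|$ and $\|\mathcal T^\sharp(\omega)\|\le\|\mathcal T\|$ on $\DD$. In particular, the rational matrices $\tilde{\mathcal Y}^\sharp$ and $\tilde{\mathcal U}^\sharp$ have no pole in $\DD$.

The matrix $\mathcal Y^\flat(w)$ is block circulant, so it is unitarily similar to $\diag(Y(\zeta w))_{\zeta^k=1}$. By \eqref{eq:detY}, the zeros of $\det\mathcal Y^\sharp$ in $\DD$ are $\lambda_1^{-k},\dots,\lambda_\nu^{-k}$, and
\[
\|\mathcal Y^\flat(w)^{-1}\|\le Ck\max_{\zeta^k=1}\prod_{i=1}^\nu|1-\lambda_i\zeta w|^{-1},\qquad w\in\DD .
\]
Put $\mathcal Y_\alpha:=\mathcal Y+\alpha(\tilde{\mathcal Y}-\mathcal Y)$ for $\alpha\in[0,1]$. If $\mathcal Y_\alpha^\flat(w)$ is singular at $w\in\DD$, then \eqref{eq:close} forces $|1-\lambda_i\zeta w|\le(Ck\epsilon)^{1/n}$ for some $i$ and $\zeta$. For small $\epsilon$, the number $1/|w|$ is then within $\epsilon^{1/(2n)}$ of $|\lambda_i|$.

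The zeros of $\det\mathcal Y_\alpha^\sharp$ in $\DD$ are thus confined to disjoint annuli inside the unit circle, one for each distinct value of $|\lambda_i|$. By the argument principle, the number of zeros in each annulus does not depend on $\alpha$. Hence $\det\tilde{\mathcal Y}^\sharp$ has exactly $\nu$ zeros $1/\theta_1,\dots,1/\theta_\nu$ in $\DD$, and they can be numbered so that
\begin{equation}\label{eq:near}
\big||\theta_i|^{1/k}-|\lambda_i|\big|\le\epsilon^{1/(2n)} .
\end{equation}

{\it Step 3: integrality.}
By the first identity in \eqref{eq:bez}, the matrix $\mathcal K^\sharp\det\tilde{\mathcal Y}^\sharp$ has no pole in $\DD$. By the second, some entry of $\mathcal K^\sharp$ does have a pole there. Multiplied by $\rrr/\mathsf g$, this entry is a rational function with integer Taylor coefficients. Fatou's lemma \cite[Ch.~I]{Salem} states that the reduced denominator $P$ of such a function, normalized by $P(0)=1$, has integer coefficients. The zeros of $P$ in $\DD$ form a nonempty subfamily of the $1/\theta_i$. Let $D$ be the product of the corresponding factors $1-\theta_i\omega$.

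Fix a rational $a$ with $1<a<\min_i|\lambda_i|$, and put $j:=\lfloor\log(1/\epsilon)\rfloor$. For small $\epsilon$, we have $k\le j$, and \eqref{eq:near} gives $|\theta_i|\ge a$ and
\[
\|D\|_1\le2^{n+1}e^{kh}\le j^{0.15},
\]
since $1/7<0.15$. By Lemma~\ref{lem:count}, some $\theta_i$ is within $e^{-j}$ of $\mathcal Z_j$. The map $x\mapsto x^{1/k}$ is $1$-Lipschitz on $[1,\infty)$, so \eqref{eq:near} gives $|\lambda_i|\in\mathcal E_j(n,a)$. If this happened for arbitrarily small $\epsilon$, one of the $|\lambda_i|$ would lie in $\mathcal E$, contrary to the hypothesis.\done

\begin{rem}
Some exceptional set is necessary, since period one suffices when $F$ is an integer matrix. Theorem~\ref{thm:lower} concerns the class \eqref{eq:class}. It makes no claim about schemes that exploit overflow of the output, or that use a nonlinear decoder such as the selection in Corollary~\ref{cor:ti}.
\end{rem}

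\section{Numerical Example}\label{sec:example}

Theorem~\ref{thm:poly} requires very large parameters, but the conversion of Section~\ref{subsec:conv} can use any suitable pair $(P,W)$. Consider $x(t+1)=1.5\,x(t)+y(t)$ with $x_0=0$, and take $k=4$, so that $1.5^4=5.0625$. Rounding this number to $5$ moves the pole by about $4.7\times10^{-3}$. Instead, take
\[
P(w)=1-5w-2w^3+2w^4=(1-\theta w)W(w),
\]
where
\[
\theta\approx5.06262,\qquad W(w)\approx1+0.0626\,w+0.3170\,w^2-0.3951\,w^3 .
\]
Since $\|W-1\|_1<0.78$, the polynomial $W$ has no zero in $\DD$. With $\tilde\lambda:=\theta^{1/4}$ and $V(t):=\sum_{\tau=1}^4\tilde\lambda^{\tau-1}y(t-\tau)$, the converted controller is
\begin{align*}
\xi(t)&=5\xi(t-4)+2\xi(t-12)-2\xi(t-16)+W(\sigma^4)V(t),\\
x(t)&=\tilde\lambda^i\xi(t-i)+\sum_{\tau=1}^i\tilde\lambda^{\tau-1}y(t-\tau),\qquad i=t\bmod4 .
\end{align*}
It realizes the pole $\tilde\lambda\approx1.5+8.9\times10^{-6}$ with period $4$. Rounding $1.5^k$ to an integer first reaches this accuracy at $k=18$.

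\section{Conclusion}\label{sec:conclusion}

Under the boundedness and stability assumptions of \cite{KSH}, re-encryption can be replaced by an output matrix of period $O(\log\log(1/\eta))$, with a time-invariant state equation of larger order. For linear loops whose controller is unstable and has pole moduli outside a null set, this period is optimal among periodic integer controllers, up to an absolute factor. The best constant is not determined here, and neither is the least order compatible with the optimal period. The rounding in Lemma~\ref{lem:round} is a closest vector problem, and we have not given an efficient algorithm for it.

\end{document}
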